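# The Sparsest Canonical Form of an Invertible Latent Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain counterfactual describes how a sample would have appeared in another domain. Kulinski et al. [2023] showed that an invertible latent causal model with $k$ intervened variables has an equivalent *canonical* model in which only the last $k$ variables are intervened. We replace $k$ by the optimal number. For every piecewise analytic model on $m$ variables, the smallest intervention set among equivalent piecewise analytic models has size $\max\{1,m-r\}$, where $r$ counts the independent quantities conserved by all counterfactuals. A canonical model attains this size while preserving every distribution and every counterfactual exactly. For linear and polynomial additive noise mechanisms, we prove that $m-r$ is the dimension of a typical counterfactual orbit closure. We also find a threshold in the number of domains. With two domains and continuous subanalytic mechanisms, one intervened variable always suffices. With three or more, almost every affine model needs all $k$.

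## 1 Introduction

Datasets collected in different environments are often modeled as interventions on one latent causal system. The sparse mechanism shift hypothesis [Schölkopf et al., 2021] asserts that few mechanisms change between environments. Kulinski et al. [2023] bring this hypothesis to counterfactual estimation through invertible latent domain causal models (ILDs). Their Theorem 2 moves the $k$ intervened variables of any ILD to the end of the causal order, without changing its distributions or counterfactuals.

The number $k$, however, depends on the latent coordinates. Let the first domain have the identity as its structural causal model, and let the second have one of the linear maps

$$\begin{pmatrix}2&0\\1&1\end{pmatrix},\qquad \begin{pmatrix}1&0\\1&2\end{pmatrix}.\tag{1}$$

The first map changes two mechanisms and the second changes one. They are conjugate by a $45^\circ$ rotation, which preserves Gaussian noise and can be absorbed into the observation function. Thus equivalent canonical models can have different sparsities.

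This paper determines how many intervened variables a given system of counterfactuals requires. Our contributions are the following.

1. We construct the sparsest canonical form of every piecewise analytic ILD and prove a matching lower bound (Theorem 1).
2. For polynomial additive noise models with any number of domains, we express this sparsity as the dimension of an orbit closure (Theorem 3).
3. We show that the optimum is $1$ for two domains with continuous subanalytic mechanisms, and generically $k$ for affine models with three or more domains (Theorems 4 and 5).
4. We also find the optimum for linear models under globally smooth equivalence, and for all ILDs when no regularity is imposed (Propositions 6 and 7).

**Notation** Throughout, $m\ge2$ and the number $N_d$ of domains is finite. We write $x_{\le j}$ for the first $j$ coordinates of $x$, and $[\phi]_j$ or $[\phi]_{\le j}$ for components of a map. Juxtaposition of maps denotes composition. "Null", "conull" and "a.e." refer to Lebesgue measure, in charts when we work on a manifold. Analytic means real analytic.

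## 2 Background

**Invertible Structural Causal Models** Let $\mathcal F_I$ be the group of Borel bijections of $\mathbb R^m$ that preserve null sets in both directions. Let $\mathcal F_{IA}$ be the subgroup of *autoregressive* maps $\phi$, meaning that

$$x_{\le j}=x'_{\le j}\iff[\phi(x)]_{\le j}=[\phi(x')]_{\le j}\qquad\text{for all }j,x,x'.\tag{2}$$

Such a map sends noise $\epsilon$ to the variables $z$ of a structural causal model (SCM) in which each mechanism $\epsilon_j\mapsto z_j$ is bijective given $z_{<j}$.

**Definition 1** (Piecewise Analytic Map). *A Borel map on $\mathbb R^m$ is piecewise analytic if it agrees a.e. with an analytic map on an open conull set.*

Derivatives always refer to this analytic version. The class contains all continuous subanalytic maps [Bierstone and Milman, 1988], hence all neural networks with analytic or continuous piecewise polynomial activations. Discontinuities are allowed.

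The piecewise analytic elements of $\mathcal F_I$ form a group. Indeed, by Sard's theorem the analytic version is a local diffeomorphism on an open conull set. Being injective off a null set, it is injective there, and its image is open and conull.

## 3 Related Work

Table 1: Number of intervened variables in an equivalent canonical model, starting from $k\ge1$.

| Result | Models | Number | Optimal in the class |
|---|---|---|---|
| Kulinski et al. [2023] | All ILDs | $k$ | Not in general |
| Theorem 1 | Piecewise analytic | $\max\{1,m-r\}$ | Yes |
| Proposition 6 | $C^1$, starting from linear SCMs | A matrix rank | Yes |
| Proposition 7 | All ILDs | $1$ or $m$ | Yes |

**Canonical ILDs** The closest work is Kulinski et al. [2023] and its conference version [Zhou et al., 2024]. We use their idea of conjugating the SCMs and absorbing the change into the observation function. Theorem 4 of the former states that equivalent linear canonical models have the same intervention set. The last clause of Theorem 1 of the latter states that counterfactual equivalence preserves its size. Example (1) contradicts both statements, but does not affect their existence theorem.

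**Counterfactual Identifiability and Invariant Representations** Nasr-Esfahany et al. [2023], Tan et al. [2026] and Braun et al. [2026] study when data determine counterfactuals, and de Lara [2025] describes counterfactual equivalence classes on a fixed set of variables. We instead fix the counterfactuals and optimize over the variables. Separating conserved from changing information is an idea found in von Kügelgen et al. [2021] and Lippe et al. [2022]. Here the changing part must also remain autoregressive.

**Triangular Group Actions** The equality between the number of invariants and the codimension of an orbit is classical for algebraic groups [Rosenlicht, 1956]. Our groups are finitely generated and need not be closed, so we use theorems of Saito, Mostow and Moore, stated in Appendix B.3. Our cross-section follows the coordinatewise method of Pukanszky [1967]. Reducing to countably many subgroups is a standard device in homogeneous dynamics.

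## 4 Invertible Latent Domain Causal Models

### 4.1 Models and Equivalence

**Definition 2** (ILD). *An ILD $M=(g,f,\nu)$ consists of an observation function $g\in\mathcal F_I$, SCMs $f_1,\dots,f_{N_d}\in\mathcal F_{IA}$, and a noise law $\nu$ with positive density. Its intervention set is*
$$\mathcal I(f)=\{j:[f_d^{-1}]_j\ne[f_1^{-1}]_j\text{ for some }d\}.$$
*It is Gaussian if $\nu=\mathcal N(0,I)$, and piecewise analytic if $g$ and all $f_d$ are. It is canonical if $f_1=\mathrm{Id}$ and $\mathcal I(f)$ consists of the last $|\mathcal I(f)|$ indices.*

Kulinski et al. allow continuous noise and normalize it to be Gaussian with the transformation of Rosenblatt [1952]. That transformation need not be piecewise analytic. We therefore keep $\nu$, which may have dependent coordinates, in the model and normalize it separately in Corollary 2.

**Definition 3** (Equivalence). *We write $M\simeq_DM'$ if $(gf_d)_\#\nu=(g'f'_d)_\#\nu'$ for all $d$. We write $M\simeq_CM'$ if $gf_{d'}f_d^{-1}g^{-1}=g'f'_{d'}f_d'^{-1}g'^{-1}$ at every point, for all $d,d'$. The models are equivalent if both relations hold.*

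From now on $k=|\mathcal I(f)|\ge1$, since for $k=0$ there is nothing to minimize.

### 4.2 The Counterfactual Group

**Definition 4** (Counterfactual Group and Invariant Rank). *Let $S_d=f_1^{-1}f_d$, and let $\Gamma$ be the group these maps generate. An invariant is a piecewise analytic map $u$ with $uS=u$ a.e. for every $S\in\Gamma$. The invariant rank is the largest $r\ge0$ for which some invariant $u:\mathbb R^m\to\mathbb R^r$ has $\operatorname{rank}Du=r$ a.e.*

Up to the fixed map $gf_1$, the orbit $\Gamma x$ consists of all iterated counterfactuals of one sample. The next lemma recasts the characterization of Kulinski et al. in these terms.

**Lemma 1.**

1. *$j\notin\mathcal I(f)$ if and only if every $S\in\Gamma$ preserves the $j$-th coordinate.*
2. *Let $M'\simeq_CM$ and $\psi=(g'f'_1)^{-1}gf_1$. Then $\mathcal I(f')\neq\emptyset$, and $[\psi]_jS=[\psi]_j$ for all $j\notin\mathcal I(f')$ and $S\in\Gamma$.*
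3. *If $h\in\mathcal F_I$ and all $hS_dh^{-1}\in\mathcal F_{IA}$, then $M^h=(gf_1h^{-1},(hS_dh^{-1})_d,h_\#\nu)$ is equivalent to $M$.*

*Proof.* Part 1 follows from $S_d^{-1}=f_d^{-1}f_1$. The counterfactual map from $d$ to $d'$ is $(gf_1)S_{d'}S_d^{-1}(gf_1)^{-1}$. Hence $M'\simeq_CM$ exactly when $S'_d=\psi S_d\psi^{-1}$ for all $d$. This gives part 2 and the counterfactual half of part 3. Finally, domain $d$ of $M^h$ has law $(gf_dh^{-1})_\#h_\#\nu=(gf_d)_\#\nu$. □

## 5 Analysis of Minimal Intervention Sparsity

We first prove the general formula, then evaluate it for several model families, and finally examine the role of regularity.

### 5.1 Sparsest Canonical Models

**Theorem 1** (Existence of a Sparsest Canonical ILD). *Let $M$ be a piecewise analytic ILD with invariant rank $r$, and put*
$$\kappa=\max\{1,m-r\}.$$

1. *There is a piecewise analytic canonical ILD equivalent to $M$ with exactly $\kappa$ intervened variables.*
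2. *Every piecewise analytic ILD $M'\simeq_CM$ has at least $\kappa$ intervened variables. In particular, $\kappa\le k$.*

The proof is in Appendix B.1. The original construction uses the $m-k$ invariants that happen to be coordinates. General invariants cut across the causal order, and their level sets can have infinitely many components, which counterfactuals permute. We combine the invariants with the old causal order to obtain nested partitions preserved by $\Gamma$. We then encode each refinement, including its discrete part, in one real coordinate.

**Corollary 2** (Gaussian Noise). *There is a Gaussian ILD equivalent to $M$ in which only the last $\kappa$ mechanisms can depend on the domain. One may require either that its observation function is piecewise analytic or that its first SCM is the identity.*

See Appendix B.2.

### 5.2 A Geometric Formula for Polynomial SCMs

Call an ILD *polynomial* if $g$ is piecewise analytic and its mechanisms have the form
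$$z_j=a_{dj}\epsilon_j+p_{dj}(z_{<j}),$$
with constants $a_{dj}\ne0$ and polynomials $p_{dj}$. Call it *affine* if every $p_{dj}$ has degree at most one.

**Theorem 3** (Sparsity and Orbit Dimension). *For a polynomial ILD $M$ there is an integer $\delta$ such that, for a.e. $x$, the closure of $\Gamma x$ is near $x$ an analytic submanifold of dimension $\delta$. Moreover,*
$$m-r=\delta,\qquad \kappa=\max\{1,\delta\}.$$
*The bound $|\mathcal I(f')|\ge\kappa$ holds for every $M'\simeq_CM$ such that $g'^{-1}$ agrees a.e. with a $C^1$ map on an open conull set. No regularity of $f'$ is needed.*

See Appendix B.3. The main step shows that typical orbit closures are the fibers of a single analytic submersion. With Corollary 2, the theorem makes $\max\{1,\delta\}$ the exact minimum also among Gaussian ILDs with a piecewise analytic observation function.

### 5.3 Two Domains versus Three

**Theorem 4** (Two Domains Need One Intervened Variable). *Let $N_d=2$, let $g$ be piecewise analytic, and let $f_1,f_2$ be continuous and subanalytic. Then $\kappa=1$, whatever the value of $k$.*

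**Theorem 5** (Three Domains Generically Need All of Them). *Fix $N_d\ge3$ and a set $\mathcal I$ of $k\ge1$ indices. For almost every choice of coefficients, an affine ILD whose mechanisms are shared outside $\mathcal I$ has $\kappa=k$.*

See Appendices B.4 and B.5. A single increasing autoregressive map moves the first coordinate it changes monotonically, so typical orbits are discrete. Two generic affine maps have orbits that are dense in all $k$ intervened directions.

### 5.4 Stronger and Weaker Regularity

**Proposition 6** (Smooth Equivalence of Linear SCMs). *Let $M$ be Gaussian, with linear $f_d$ and a $C^1$ diffeomorphism $g$. Put $\ell=\dim\sum_d\operatorname{im}(S_d-\mathrm{Id})$. There is an equivalent Gaussian canonical ILD with linear SCMs and $\ell$ intervened variables. No $M'\simeq_CM$ built from $C^1$ diffeomorphisms has fewer.*

**Proposition 7** (Equivalence without Regularity). *Let $M$ be any ILD. If some $\Gamma$-invariant real Borel function has an atomless law, then $M$ is equivalent to a Gaussian canonical ILD with one intervened variable. This holds whenever $k<m$. If there is no such function, every $M'\simeq_CM$ has $m$ intervened variables.*

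Both proofs are in Appendix B.6.

**Discussion of Results** Proposition 7 shows that counting intervened variables is informative only under a regularity requirement. Among piecewise analytic models, $\kappa$ depends only on the counterfactual maps. A canonical model class with $k'$ free mechanisms can represent $M$ exactly if and only if $k'\ge\kappa$.

## 6 Examples

**Example 1** (Mean Shifts). Let $f_d(\epsilon)=\epsilon+b_d$ with $b_1=0$. Then $\delta$ is the dimension of the largest linear subspace in the closure of $\sum_d\mathbb Zb_d$. Every value $1\le\kappa\le k$ therefore occurs. For almost all shifts supported on $k$ given coordinates, Kronecker's theorem gives $\kappa=1$ when $N_d\le k+1$ and $\kappa=k$ when $N_d\ge k+2$.

**Example 2** (Rescaling). Let $g=f_1=\mathrm{Id}$ and $f_2=2\,\mathrm{Id}$. The ratios $x_j/x_m$ are invariants, so $\kappa=1$. Proposition 6 gives $\ell=m$. Thus the model in Theorem 1 cannot always be globally smooth, even when $M$ is linear.

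## 7 Conclusion

We determined the smallest intervention set compatible with the counterfactuals of a piecewise analytic ILD, and showed that a canonical model attains it. Its size is governed by the quantities that counterfactuals conserve, and for polynomial mechanisms by the dimension of their orbit closures. The reduction from the original canonical form can be as large as from $m$ variables to one.

# Appendix

## A Auxiliary Results

We use two elementary facts repeatedly. An analytic function on a connected manifold vanishes either identically or on a null set. Under a surjective submersion, a Borel set is null if and only if its preimage is null.

### A.1 Coordinates for Nested Partitions

**Lemma 2** (Nested Coordinates). *Let $q_1,\dots,q_m$ be vector-valued analytic maps on an open conull subset of $\mathbb R^m$. Suppose $\pi_i=(q_1,\dots,q_i)$ has constant rank $i$ for each $i$. Then on some smaller open conull set there is an analytic submersion $h=(h_1,\dots,h_m)$ with conull image in $\mathbb R^m$, such that $h_{\le i}$ and $\pi_i$ have the same level sets for each $i$.*

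*Proof.* Suppose that $h_{<i}$ has been constructed on an open conull set, is a submersion with conull image, and has the level sets of $\pi_{i-1}$. For $i=1$ this is vacuous. The differentials of $h_{<i}$ and $\pi_{i-1}$ have the same kernel. Hence $P=(h_{<i},q_i)$ has constant rank $i$ and the level sets of $\pi_i$.

**Step 1: Cut the image into boxes.** By the constant rank theorem, $P$ maps a neighborhood of each point submersively onto an $i$-dimensional analytic submanifold. After shrinking, this submanifold has a chart $(w,t)$, where $w$ is the value of $h_{<i}$ and $t$ is one further coordinate. Cover the image of $P$ by countably many relatively compact open coordinate boxes $E_a$ in such submanifolds. The sets
$$E'_a=E_a\setminus\bigcup_{b<a}\overline{E_b}$$
are disjoint, and $E'_a$ is open in $E_a$.

Almost every $x$ has a neighborhood that $P$ maps into a single $E'_a$. To see this, note that $\overline{E_a}\setminus E_a$ has zero $i$-dimensional Hausdorff measure, so its preimage is null. Also, near each of its points $P^{-1}(E_a)$ is the zero set of an analytic map, so almost all of its points are interior. Now take the least $a$ with $P(x)\in\overline{E_a}$.

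Up to null sets, split the $E'_a$ into disjoint open coordinate boxes, and split each box into infinitely many in the $t$ direction. Enumerate all resulting boxes as $Q_n=B_n\times J_n$, each in its own chart. Almost every $x$ has a neighborhood mapped into one $Q_n$. Since $h_{<i}$ is a submersion with conull image, almost every $w$ lies in some $B_n$, and hence in infinitely many.

**Step 2: Stack the boxes.** Enumerate the components of $\mathbb R\setminus\mathbb Z$ as $U_1,U_2,\dots$. For $(w,t)\in Q_n$, put
$$l=\#\{n'\le n:w\in B_{n'}\},$$
and let $\tau$ be the image of $t$ under the increasing affine bijection $J_n\to U_l$. The pair $(w,\tau)$ determines $l$, then $n$, then $t$, so it is injective on $\bigcup_nQ_n$. For a.e. $w$, the coordinate $\tau$ takes every noninteger value.

Set $h_i=\tau\circ P$. On $Q_n$, the integer $l$ is locally constant off the boundaries of $B_1,\dots,B_n$. So on an open conull set, $h_{\le i}$ is an analytic submersion with the level sets of $\pi_i$. The image of that set under $P$ contains almost all of every $Q_n$. Its image under $h_{\le i}$ is therefore conull. □

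### A.2 From Almost Everywhere to Everywhere

**Lemma 3** (Null Set Repair). *Let $1\le s<m$. Let $h$ be a Borel bijection from a $\Gamma$-invariant conull Borel set $X$ onto a conull set, preserving null sets in both directions. Suppose that for all $S\in\Gamma$, $x,x'\in X$ and $i$,*
$$h_{\le s}(Sx)=h_{\le s}(x),\qquad h_{\le i}(x)=h_{\le i}(x')\Rightarrow h_{\le i}(Sx)=h_{\le i}(Sx').\tag{3}$$
*Then some element of $\mathcal F_I$ equals $h$ a.e. and satisfies (3) on all of $\mathbb R^m$.*

We use the following case of the theorem of Mauldin [1979]. If $A$ is a standard Borel space and every section of a Borel set $B\subset A\times\mathbb R$ has positive measure, then there is a Borel bijection $A\times\mathbb R\to B$ preserving the $A$-coordinate.

*Proof.* **Step 1: Make all sections conull.** Let $\Gamma$ act on $Y^0=h(X)$ through $h$. For a conull Borel set $A$, let $A^*$ consist of those $y\in A$ for which the section of $A$ over $y_{\le i}$ is conull for every $i<m$. It is Borel and conull. Put
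$$Y^{n+1}=\bigcap_{S\in\Gamma}S\big((Y^n)^*\big),\qquad Y=\bigcap_nY^n.$$
Since $\Gamma$ is countable, $Y$ is conull. It is also invariant and satisfies $Y^*=Y$. Hence its projection $Y_i$ to the first $i$ coordinates is Borel, and the section of $Y_i$ over each point of $Y_{i-1}$ is conull in $\mathbb R$.

**Step 2: Fill the sections.** Since $\mathbb R$ and $\mathbb R^2$ are Borel isomorphic, Mauldin's theorem gives a Borel bijection $Y_{i-1}\times\mathbb R^2\to Y_i$ over $Y_{i-1}$. The images of the sets $Y_{i-1}\times\{t\}\times\mathbb R$ are disjoint, so one of them, say $D$, is null. Let
$$D'=D\cup\big((Y_{i-1}\times\mathbb R)\setminus Y_i\big).$$
Each of $D,D'$ injects into the other over $Y_{i-1}$. The Borel Schröder–Bernstein construction gives a bijection $D\to D'$ over $Y_{i-1}$. Extend it by the identity to a bijection $Y_i\to Y_{i-1}\times\mathbb R$, and call its last component $b_i$.

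The map $b(y)=(b_i(y_{\le i}))_{i\le m}$ is a bijection $Y\to\mathbb R^m$ that satisfies (2) and is the identity a.e. Replace $X$ by $h^{-1}(Y)$ and $h$ by $bh$. Now $h$ is onto $\mathbb R^m$, and (3) still holds.

**Step 3: Insert the omitted points.** Fix a null Cantor set $C\subset\mathbb R$ and $c_0\in C$. The set
$$W=(\mathbb R^m\setminus X)\cup\{x\in X:h_1(x)\in C\}$$
is null and invariant. Define an invariant map $c:W\to C$ by $c=h_1$ on $W\cap X$ and $c=c_0$ elsewhere. The Borel isomorphism theorem, applied to $\mathbb R^{m-1}$ and separately to the fiber over $c_0$, gives a Borel bijection $(c,t):W\to C\times\mathbb R$. Choose also a Borel bijection $\beta:C\to C\times\mathbb R^{m-2}$.

Redefine $h=(\beta(c),t)$ on $W$. The resulting map is a bijection of $\mathbb R^m$. It agrees with the original map on a conull set with conull image, so it lies in $\mathcal F_I$. Its first coordinate separates $W$ from its complement, and its first $m-1$ coordinates are invariant on $W$. Thus (3) holds everywhere. □

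### A.3 Subgroups of Finite Index

**Lemma 4.** *For a piecewise analytic ILD, a finite-index subgroup $\Gamma_0\subset\Gamma$ has the same invariant rank as $\Gamma$.*

*Proof.* Every invariant of $\Gamma$ is an invariant of $\Gamma_0$. Conversely, let $u:\mathbb R^m\to\mathbb R^{r_0}$ be an invariant of $\Gamma_0$ of rank $r_0$ a.e., and write $\Gamma=\bigsqcup_l\Gamma_0\gamma_l$. For each $i$, composition with an element of $\Gamma$ permutes the functions $u_i\gamma_l$. Their sorted values are therefore invariants of $\Gamma$.

On an open conull set the sorting order is locally constant, and each $u_i$ is locally one of the sorted values. The vector of all sorted values thus has rank at least $r_0$ a.e. By Fubini's theorem, its composition with almost any linear map to $\mathbb R^{r_0}$ has rank $r_0$ a.e. □

## B Proofs of Section 5

### B.1 Proof of Theorem 1

**Lower bound.** By Lemma 1, $|\mathcal I(f')|\ge1$, and the components $[\psi]_j$ with $j\notin\mathcal I(f')$ are invariants. Their differentials are independent a.e., since $\psi\in\mathcal F_I$ is piecewise analytic. Hence $m-|\mathcal I(f')|\le r$.

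**Construction.** Put $s=m-\kappa=\min\{r,m-1\}$. If $s=0$, then $M^{\mathrm{Id}}$ is as required, by the lower bound. Otherwise choose an invariant $u:\mathbb R^m\to\mathbb R^s$ of rank $s$ a.e., and define
$$\rho_j(x)=\operatorname{rank}D(u,x_{\le j})(x),\qquad 0\le j\le m.$$
On an open conull set these ranks are locally constant, with $\rho_0=s$, $\rho_m=m$ and increments in $\{0,1\}$.

For $S\in\Gamma$ we have $(u,x_{\le j})\circ S=(u,[S]_{\le j})$ a.e. The matrix $DS$ is invertible and lower triangular a.e., so its first $j$ rows span the same space as $dx_1,\dots,dx_j$. The chain rule gives $\rho_j(Sx)=\rho_j(x)$ a.e.

For $i\le s$, let $q_i=u_i$. For $i>s$, let
$$j_i(x)=\max\{j:\rho_j(x)=i\},\qquad q_i(x)=\big(j_i(x),x_1,\dots,x_{j_i(x)},0,\dots,0\big)\in\mathbb R^{m+1}.$$
Then $\pi_i=(q_1,\dots,q_i)$ is analytic of rank $i$ on an open conull set. Moreover, $\pi_m$ is injective because $j_m=m$. Lemma 2 therefore gives an analytic diffeomorphism $h$ between open conull sets.

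Since $\Gamma$ is countable, the domain of $h$ contains an invariant conull Borel set $X$ on which $u$ and all $j_i$ are exactly invariant. On $X$, equation (2) shows that $\pi_i(x)=\pi_i(x')$ implies $\pi_i(Sx)=\pi_i(Sx')$. Also $\pi_s(Sx)=\pi_s(x)$. Hence $h$ satisfies (3) on $X$. By Lemma 3 we may assume that $h\in\mathcal F_I$ and that (3) holds everywhere.

Applying (3) to $S_d$ and $S_d^{-1}$ shows that $hS_dh^{-1}$ lies in $\mathcal F_{IA}$ and preserves the first $s$ coordinates. By Lemma 1, $M^h$ is a piecewise analytic ILD equivalent to $M$. Its first SCM is the identity, and its intervention set lies within the last $\kappa$ indices. The lower bound forces equality. □

### B.2 Proof of Corollary 2

Let $(g',f',\nu')$ be the model of Theorem 1. Choose the successive conditional densities of $\nu'$ to be positive for every value of the preceding coordinates. The inverse Rosenblatt transformation then gives $R\in\mathcal F_{IA}$ with $R_\#\mathcal N(0,I)=\nu'$. Both
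$$\big(g',(f'_dR)_d,\mathcal N(0,I)\big)\quad\text{and}\quad\big(g'R,(R^{-1}f'_dR)_d,\mathcal N(0,I)\big)$$
are equivalent to $M$. For both, the counterfactual group is generated by the maps $R^{-1}f'_dR$, which preserve the first $m-\kappa$ coordinates. Lemma 1 completes the proof. □

### B.3 Proof of Theorem 3

Call a connected, simply connected solvable Lie group *split* if all its adjoint eigenvalues are real. We use the following known facts about such a group $G$.

* **(F1)** The exponential map is a diffeomorphism. Every connected Lie subgroup is closed and split, with quotient diffeomorphic to a Euclidean space. In particular, no proper connected subgroup is cocompact.
* **(F2)** Every closed subgroup is cocompact in some closed connected subgroup [Saito, 1957; Ungermann, 2013, Theorem 15].
* **(F3)** If $\Lambda$ is closed and cocompact, then $\Lambda\backslash G$ has a $G$-invariant probability measure [Mostow, 1962].
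* **(F4)** In a continuous unitary representation, a vector fixed by a connected Lie subgroup is fixed by its normal closure.

Fact (F4) is a case of Moore [1980]. His theorem says that a vector fixed by $\exp(\mathbb RX)$ is fixed by the subgroup of the smallest ideal $\mathfrak a$ modulo which $\operatorname{ad}X$ is semisimple with imaginary spectrum. In a split group, $\operatorname{ad}X$ then vanishes modulo $\mathfrak a$, so $\mathbb RX+\mathfrak a$ is an ideal.

**Step 1: A Lie group containing the counterfactuals.** Each $S_d$ has components $a_jx_j+p_j(x_{<j})$ with $a_j\ne0$. Successively give each $x_j$ a positive integer weight exceeding the weighted degrees of the finitely many $p_j$ that occur. All maps obeying these degree bounds form a finite-dimensional group (compare Arzhantsev and Shakhmatov [2020]).

Let $G$ be its subgroup with all $a_j>0$, which is diffeomorphic to a Euclidean space. It acts faithfully on polynomials of sufficiently large bounded weighted degree. This action is triangular when monomials are ordered by weighted degree, so $G$ is split.

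The group $\Gamma_0=\Gamma\cap G$ has finite index in $\Gamma$. By (F2), its closure $\Lambda$ is cocompact in a closed connected subgroup $H\subset G$. Write $H_x$ for the stabilizer of $x$, and $\mathfrak h_x$ for its Lie algebra.

**Step 2: A cross-section.** We claim that there are an $H$-invariant open conull set $O$ and an analytic submanifold $\Sigma\subset O$ such that:

* each orbit in $O$ meets $\Sigma$ exactly once, with complementary tangent spaces;
* $H_x$ is connected for every $x\in O$.

These properties make the orbit dimension locally constant on $O$. It is the rank of a matrix polynomial in $x$, so it is then constant on $O$.

We argue by induction on the number $j$ of coordinates, the case $j=0$ being trivial. Let $O',\Sigma'$ work for the action on $\mathbb R^{j-1}$. For $\sigma\in\Sigma'$, the connected group $H_\sigma$ acts affinely on $\{\sigma\}\times\mathbb R$. Its vector fields are $(\alpha(X)y+\beta(X))\partial_y$, where $\alpha,\beta$ are linear forms on $\mathfrak h_\sigma$ depending analytically on $\sigma$. Delete a closed null subset of $\Sigma'$ so that the ranks of $\alpha$ and $(\alpha,\beta)$ are locally constant. There are three cases.

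1. If $\alpha=\beta=0$, the action is trivial. Put the whole line in $\Sigma$.
2. If $\alpha\ne0$ and $\beta=-c(\sigma)\alpha$, the orbits are $c(\sigma)$ and two half-lines. Put the points $y=c(\sigma)\pm1$ in $\Sigma$.
3. Otherwise the action contains all translations. Put $y=0$ in $\Sigma$.

In each case $\Sigma$ meets an orbit at most once, with complementary tangent spaces. Thus $H\times\Sigma\to\mathbb R^j$ is a submersion and $O=H\Sigma$ is open. It omits at most one point of almost every vertical line, so it is conull. The new stabilizers are connected because $H_\sigma$ is connected and its orbits on the line are simply connected. This proves the claim.

**Step 3: The candidate orbit closures.** Let $L$ be the subgroup generated by all $H_x$ with $x\in O$. It is normal in $H$. Put $K=\overline{\Gamma_0L}$ and define
$$\theta:O\to(K\backslash H)\times\Sigma,\qquad\theta(\xi\sigma)=(K\xi,\sigma)\quad(\xi\in H,\ \sigma\in\Sigma).$$
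This is well defined because $\xi H_\sigma\xi^{-1}\subset K$. It is an analytic submersion because its lift to $H\times\Sigma$ is one. Its fibers are the orbits $Kx$. Let $\delta$ be their dimension.

Up to a closed null set, the target is a countable disjoint union of chart domains. Composing $\theta$ with these charts gives an invariant of $\Gamma_0$ of rank $m-\delta$. Lemma 4 yields $r\ge m-\delta$.

**Step 4: One typical stabilizer suffices to generate $K$.** Let $L_x$ be the normal closure of $H_x$ in $H$, and let $K_x=\overline{\Gamma_0L_x}\subset K$. We show that $K_x=K$ for a.e. $x$.

The identity component $K_x^\circ$ takes only countably many values. Indeed, $\Lambda\backslash K_x$ is compact, and the orbits of $K_x^\circ$ in it are open and closed. So $\Lambda\cap K_x^\circ$ is cocompact in $K_x^\circ$. It is also open in $\Lambda$, so $\Gamma_0\cap K_x^\circ$ is dense in it. By (F1), the Lie algebra of $K_x^\circ$ is generated by the logarithms of the elements of $\Gamma_0\cap K_x^\circ$. Finitely many of them suffice, and $\Gamma_0$ is countable.

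Fix one of these values $A$, with Lie algebra $\mathfrak a$. For $x\in O$, the inclusion $H_x\subset A$ is equivalent to
$$\dim(\mathfrak a\cdot x)\le\dim\mathfrak a-\dim\mathfrak h_x.$$
The right side is constant, so this is a system of polynomial equations in $x$. It holds either on a null set or on all of $O$, and in the latter case $L\subset A$. Since $H_x\subset K_x^\circ$, we obtain $L\subset K_x$ outside countably many null sets. There $K_x=K$.

**Step 5: Invariant functions are constant on fibers.** Let $\varphi$ be a bounded $\Gamma_0$-invariant Borel function. Fix $x$ with $K_x=K$, and put $\Phi(\xi)=\varphi(\xi x)$ for $\xi\in H$.

The left translations fixing $\Phi$ a.e. form a closed subgroup, by continuity of translation in $L^1_{\rm loc}$. This subgroup contains $\Gamma_0$, hence $\Lambda$. By (F3), $\Phi$ defines a vector in the unitary representation of $H$ on $L^2(\Lambda\backslash H)$. Right translation by $H_x$ fixes this vector, so by (F4) right translation by $L_x$ does too. Left and right cosets of the normal subgroup $L_x$ coincide. Thus $\Phi$ is also left invariant a.e. under $L_x$, and hence under $K$.

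For each $\eta\in K$ we now have $\varphi(\eta\xi x)=\varphi(\xi x)$ for a.e. $(\xi,x)$, so $\varphi\eta=\varphi$ a.e. By Fubini's theorem,
$$\text{for a.e. }x,\qquad\varphi=\varphi(x)\ \text{ a.e. on }Kx.\tag{4}$$
Composing with $\arctan$ and modifying on a null set extends (4) to unbounded functions that are invariant a.e.

Apply (4) to the indicators of the sets $\Gamma_0B$, where $B$ ranges over rational open boxes. For a.e. $x$, every such box that meets $Kx$ also meets $\Gamma_0x$. So the closure of $\Gamma_0x$ in $O$ is $Kx$. For a.e. $x$, the closure of $\Gamma x$ in $O$ is then a finite union of fibers of $\theta$, and equals $Kx$ near $x$.

By (4), the differential of any invariant annihilates the tangent spaces of the fibers a.e. Hence $r\le m-\delta$, and equality follows from Step 3.

**Step 6: Arbitrary competing mechanisms.** Let $M'$ be as in the statement. Put $J=\mathcal I(f')$ and $z'=g'^{-1}gf_1=f'_1\psi$. Each $z'_j$ is determined by $z'_{<j}$ and $[\psi]_j$. Thus $z'_J$ and $([\psi]_j)_{j\notin J}$ together determine $z'$, and hence $x$.

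By Lemma 1 and (4), the second tuple is a.e. constant on almost every fiber of $\theta$. On such a fiber, $z'_J$ is injective off a null set. We can choose the fiber so that $z'_J$ also agrees a.e. with a $C^1$ map on a nonempty relatively open set. Near a point of maximal rank, this map is a coordinate projection in suitable charts. A projection with positive-dimensional fibers cannot be injective off a null set. Its rank is therefore $\delta$, and $|J|\ge\delta$. Lemma 1 also gives $|J|\ge1$. □

### B.4 Proof of Theorem 4

We use that subanalytic sets have null boundary and are stable under Boolean operations and proper projections [Bierstone and Milman, 1988].

By invariance of domain, $f_1$ and $f_2$ are homeomorphisms. So $S=S_2^2$ is a subanalytic homeomorphism. Each component of $S_2$ is strictly monotone in its own coordinate, in a direction that is constant by continuity. Each component of $S$ is therefore strictly increasing in its own coordinate. By Lemma 4, it suffices to find an invariant of $S$ of rank $m$.

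Let $O_0$ be the interior of the fixed set of $S$. For $j\ge1$, let $O_j$ be the interior of
$$\{x:[S(x)]_{<j}=x_{<j},\ [S(x)]_j\ne x_j\}.$$
These disjoint open sets are invariant, and their union is conull. On $O_0$ put $u(x)=x$.

Fix $j\ge1$, and write $\phi_v(t)$ for the value of $[S]_j$ at $x_{\le j}=(v,t)$. For rationals $p<q$, the set $E_{p,q}$ of those $v$ for which $\phi_v$ has a fixed point in $[p,q]$ is subanalytic. Call $x\in O_j$ *good* if $x_{<j}$ lies in no $\partial E_{p,q}$. Almost every point of $O_j$ is good.

**Step 1: Orbits near good points leave compact sets.** We claim that for good $x$ and compact $V\subset O_j$, some neighborhood $U$ of $x$ has $S^nU\cap V\neq\emptyset$ for only finitely many $n$.

Otherwise there are $x^i\to x$ and $|n_i|\to\infty$ with $y^i=S^{n_i}x^i\to y\in O_j$. Put $v=x_{<j}=y_{<j}$ and $v^i=x^i_{<j}$. Pass to a subsequence on which $n_i$ has constant sign. We treat $n_i>0$ and $\phi_v(x_j)>x_j$, the other cases being symmetric.

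For fixed $n$ and large $i$, monotonicity gives $\phi_{v^i}^n(x^i_j)\le y^i_j$. Hence $\phi_v^n(x_j)$ increases to a fixed point $t_*\le y_j$. Since $y_j$ is not fixed, there are rationals with $x_j<p<t_*<q<y_j$. An orbit of an increasing map cannot cross a fixed point, so $v^i\notin E_{p,q}$ for large $i$. But $v\in E_{p,q}$, which contradicts goodness.

**Step 2: Select one point from each orbit.** Every point of $O_j$ lies in a small open box whose $j$-th side $J$ satisfies $\phi_v(J)\cap J=\emptyset$ for all $v$ occurring in the box. By monotonicity, this box meets each orbit at most once. Cover $O_j$ by countably many such boxes $V_a$, with compact closures in $O_j$.

Let $u(x)$ be the point of the orbit of $x$ in the first box that the orbit meets. Then $uS=u$. Suppose $x$ is good and its orbit avoids every $\partial V_a$, as holds a.e. By Step 1, the chosen box and the chosen iterate are constant near $x$. Thus, on an open conull set, $u$ is locally a power of $S$. It is therefore piecewise analytic of rank $m$ a.e., and $\kappa=1$. □

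### B.5 Proof of Theorem 5

Each slice on which the coordinates outside $\mathcal I$ are fixed is $\Gamma$-invariant. The maps $S_2^{-1},S_3^{-1}$ restrict to triangular affine maps $A,B$ of this slice, which we identify with $\mathbb R^k$. For fixed $f_1$ and a fixed slice, the map from the remaining coefficients to $(A,B)$ is a submersion. By Fubini's theorem and Theorem 3, it suffices to prove that almost every pair $(A,B)$ generates a group with all orbits dense.

Write affine maps as lower triangular matrices indexed by $0,\dots,k$. Let $\lambda_0=1,\lambda_1,\dots,\lambda_k$ be the diagonal of $A$, and put $\mu_i=\lambda_i/\lambda_{i-1}$. The commutator $C=ABA^{-1}B^{-1}$ is unipotent. Its subdiagonal entry $c_i$ vanishes exactly when the corresponding $2\times2$ diagonal blocks of $A$ and $B$ commute. So for almost every pair, all $c_i\ne0$, all $|\lambda_i|\ne1$ for $i\ge1$, and the $\mu_i$ are distinct.

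The conjugates $A^nCA^{-n}$ have subdiagonals $(c_i\mu_i^n)_i$. These span $\mathbb R^k$, by the Vandermonde determinant. An iterated commutator of $k$ unipotent lower triangular matrices is a translation along $e_k$, by an amount multilinear in their subdiagonals. This multilinear form is nonzero, as the elementary matrices show. Hence the group contains a nonzero translation along $e_k$.

Conjugating by powers of $A$ gives arbitrarily small such translations. Every orbit closure is therefore a union of lines parallel to $e_k$. By induction on $k$, its projection to $\mathbb R^{k-1}$ is dense, so it is all of $\mathbb R^k$. Thus $\delta=k$. □

### B.6 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* Let $V=\sum_d\operatorname{im}(S_d-\mathrm{Id})$. Each $S_d$ preserves $V$ and acts trivially on $\mathbb R^m/V$. After removing repetitions, the subspaces $V\cap\operatorname{span}(e_j,\dots,e_m)$ form a complete invariant flag of $V$. Choose an orthogonal $Q$ that sends its $i$-dimensional member to $\operatorname{span}(e_{m-i+1},\dots,e_m)$ for each $i\le\ell$. Then $QS_dQ^{-1}$ is lower triangular and preserves the first $m-\ell$ coordinates. The model $M^Q$ is Gaussian and equivalent to $M$.

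For the lower bound, differentiate $[\psi]_jS_d=[\psi]_j$ at $0$, for $j\notin\mathcal I(f')$. This gives $m-|\mathcal I(f')|$ independent linear forms vanishing on $V$. Hence $|\mathcal I(f')|\ge\ell$, and in particular $M^Q$ is canonical with exactly $\ell$ intervened variables. □

*Proof of Proposition 7.* If some $M'\simeq_CM$ has an index $j\notin\mathcal I(f')$, then $[\psi]_j$ is invariant and has an atomless law. This proves the last assertion and, with $M'=M$, the assertion about $k<m$.

Conversely, suppose such a function exists. The isomorphism theorem for atomless standard probability spaces gives an invariant Borel map $w:\mathbb R^m\to\mathbb R^m$ with $w_\#\nu=\mathcal N(0,I)$. The conditional laws of $x$ given $w_{<m}$ are a.e. atomless, because those of $w_m$ are.

We now use the independent complement construction of Rokhlin [1949]. Fix a Borel injection $\iota:\mathbb R^m\to\mathbb R$. Define $h_m(x)$ by applying to $\iota(x)$ its conditional distribution function given $w_{<m}(x)$, followed by the Gaussian quantile function. Then $h=(w_{<m},h_m)$ pushes $\nu$ to $\mathcal N(0,I)$ and is injective on an invariant conull Borel set. It satisfies the hypotheses of Lemma 3 with $s=m-1$. After the repair, $M^h$ is the required model. □

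## C Limitations

The sparsest model may have discontinuities and infinitely many analytic pieces. Example 2 shows that some loss of smoothness is unavoidable, and we determine the globally smooth optimum only for linear SCMs. The Gaussian normalization in Corollary 2 can take the mechanisms outside the piecewise analytic class. Beyond the case $\kappa=1$, we prove optimality against such mechanisms only for polynomial ILDs. Finally, our results concern the representation of given counterfactuals. They do not identify those counterfactuals, or $\kappa$, from unpaired samples.
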